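# Learning to Route and to Encode One Bit of Information

Claude

*Autonomous unpublished manuscript*

**Abstract** We study agents who must learn, at the same time, whom to get information from and what their signals mean. One of two equally likely states has to be conveyed through an arbitrary finite acyclic network of noisy binary links, and the agents who take part are rewarded if the final act is right. We prove that basic Erev-Roth reinforcement of strategies almost surely finds the most reliable routes together with a correct code, and we determine the exact order of the loss. Fictitious play can fail in the same game. For two equally likely states we also prove that reinforcement of single moves almost surely yields perfect communication in noiseless, fully connected relay networks of any depth, with at least two messages at each stage.

## 1 Introduction

A group that passes information along has two coordination problems to solve. Its members must settle who talks to whom, and they must settle what their signals mean. Each problem obstructs the other. A connection is useless until there is a code for it, and a code is learned only if the connection is used. It is therefore natural to suspect that simple learners will stay with the first arrangement that happens to work.

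Huttegger and Skyrms [10] asked how little learning ability suffices for efficient information transfer. They assumed a common language and studied the network game of Bala and Goyal [2]. Their theorems and simulations spoke against reinforcement learning and in favor of fictitious play. Their further aim was to join network formation with signaling, and they proposed to study agents who must learn both at once. We take up this proposal for a single piece of information.

The two halves of the problem have been analyzed separately. Argiento, Pemantle, Skyrms and Volkov [1] proved that one sender and one receiver almost surely learn to signal when there are two equally likely states and two signals. Hu, Skyrms and Tarrès [9] proved convergence of payoffs for more states and signals, and found inefficient limits. Kious and Tarrès [12] extended that analysis to pairwise partner choice on a graph. When there is no code to learn, reinforced walks find shortest paths in the models of Figueiredo and Garetto [7] and, on certain graphs, of Kious, Mailler and Schapira [11]. Signaling chains and self-assembling networks have been explored mainly by simulation (see [3, 4, 17]).

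We show that reinforcement can solve both problems together. Section 2 introduces a game in which one fair bit is transferred through a finite acyclic network with noisy links. Section 3 describes the learning process and proves a time reversal inequality for it, which excludes limits about which linear stability analysis is silent. Section 4 contains the main result: in this game, Erev-Roth learning is asymptotically efficient with probability one, without forgetting, experimentation or any genericity assumption. Section 5 treats noiseless relay networks whose agents reinforce single moves, and contains the convergence theorem of [1] as its smallest case. Section 6 shows that fictitious play can be inefficient in the game of section 2.

## 2 The Visiting Game

A *network* is a finite acyclic directed graph with two distinguished vertices, the decision maker $s$ and Nature $o$. A *route* is a directed path from $s$ to $o$, and we assume that every vertex lies on a route. The vertices other than $o$ are the agents. A link $e=(i,j)$ means that $i$ may visit $j$. Each link has a *fidelity* $\rho_e\in(0,1]$. The fidelity of a path is the product of the fidelities of its links.

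Nature displays the state, which is $0$ or $1$ with equal probability. A strategy of agent $i$ is a pair $(e,f)$, where $e$ is a link leaving $i$ and the *reading* $f$ is one of the four maps from $\{0,1\}$ to itself. With probability $\rho_e$ the agent receives the bit displayed at the other end of $e$. Otherwise she receives an independent fair bit. She applies $f$ to what she has received and displays the result.

The bit displayed by $s$ is the act. Following the chosen links from $s$ gives a route. If the act equals the state, every agent on this route gets payoff $1$. All other payoffs are $0$.

As in the Bala-Goyal game, information flows to the visitor and may travel through a chain of visits. Here, however, there is one piece of information, the cost of a visit is a loss of fidelity, and informants share in the reward. Nothing fixes the meaning of an informant's display in advance.

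Put $d_f=1$ for the identity, $d_f=-1$ for the swap, and $d_f=0$ for the two constant readings. We call the first two readings *informative*. A strategy $a=(e,f)$ will be regarded as an *arc* over the link $e$, with value $y_a=\rho_e d_f$. The value $Y$ of a path of arcs is the product of their values, and the empty path has value $1$. If the agents' choices form the path $z$ from $s$ to $o$, the act is right with probability $(1+Y_z)/2$.

Let $\rho^*$ be the largest fidelity of a route. Play is efficient if the act is right with probability $(1+\rho^*)/2$. Inefficient equilibria are easy to find. If $s$ cannot visit Nature herself, then every profile of constant readings is a Nash equilibrium, and it transfers no information. Moreover, a route with $k$ uncoordinated agents may offer no advantage until all $k$ of them have changed their behavior.

## 3 Reinforcement Learning

In the basic model of Roth and Erev [15], every strategy has a positive propensity. An agent chooses strategies with probabilities proportional to their propensities, and adds her payoff to the propensity of the strategy she has used. She needs to know nothing else.

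It is convenient to describe this as an urn scheme general enough to cover section 5 as well. There are finitely many colors $a$, each belonging to one urn $v$. The propensities form a vector $N$. For a set $K$ of colors, such as an urn, let $N_K=\sum_{a\in K}N_a$. Color $a$ of urn $v$ is drawn with probability $x_a=N_a/N_v$.

A *play* $z$ is a set of colors with at most one from each urn, and we identify it with its indicator vector. Write $x^z=\prod_{a\in z}x_a$. In each round, $z$ occurs and succeeds with probability $\pi_zx^z$, where $\pi_z\ge0$ is a constant. In that case $N$ becomes $N+z$. Failures change nothing. The probability of success is
$$W(N)=\sum_z\pi_zx^z\in(0,1].$$
In the visiting game the urns are the agents, the colors are the arcs, the plays are the paths of arcs from $s$ to $o$, and $\pi_z=(1+Y_z)/2$.

There are almost surely infinitely many successes. Omitting the failures gives a Markov chain $N(t)$, $t\ge t_0\geq 1$, with transition probabilities
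$$P(N,N+z)=\frac{\pi_zx^z}{W(N)}.$$
We reserve $n$ for rounds and $t$ for the time of this chain. Let $p_a(t)$ be the conditional probability that the next successful play contains $a$, and let $p_K=\sum_{a\in K}p_a$.

The first lemma collects the martingale estimates we need. (Logarithmic estimates like (a) are familiar from [5] and [8].)

**Lemma 1** *(a) For every nonempty set $K$ of colors, $\log N_K(t)-\sum_{k<t}p_K(k)/N_K(k)$ converges almost surely.*

*(b) Let $\Phi$ be a polynomial in ratios $N_a/N_K$, where $a\in K$ and $K$ ranges over a family $\mathcal K$. Then almost surely, uniformly in $T\ge t$,*
$$\Phi(N(T))-\Phi(N(t))=\sum_{k=t}^{T-1}\sum_ap_a(k)\frac{\partial\Phi}{\partial N_a}(N(k))+O\Big(\max_{K\in\mathcal K}N_K(t)^{-1/3}\Big).$$

*(c) For any two positive vectors of initial propensities, the laws of the sequence of successful plays have the same null sets.*

*Proof.* Let $\xi_K(k)=N_K(k+1)-N_K(k)$. This is a bounded nonnegative integer with conditional mean $p_K(k)$. For $\beta>1$ the sum $\sum_k\xi_KN_K^{-\beta}$ is bounded by a constant, so
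$$\mathbb E\sum_kp_KN_K^{-\beta}<\infty.\tag{1}$$

The increment of $\log N_K$ is $\xi_K/N_K+O(\xi_K/N_K^2)$. The martingale $\sum(\xi_K-p_K)/N_K$ is bounded in $L^2$ by (1). This proves (a).

The increment of a ratio $R=N_a/N_K$ is $(\xi_a-R\xi_K)/N_K+O(\xi_K/N_K^2)$. By Taylor's formula, the increment of $\Phi$ is $\sum_K\zeta_K+O(\sum_K\xi_K/N_K^2)$, where $|\zeta_K|\le C\xi_K/N_K$ and the conditional means $\bar\zeta_K$ add up to $\sum_ap_a\partial\Phi/\partial N_a$. The remainders from time $t$ onward add up to $O(\max_K 1/N_K(t))$. The martingale $\sum N_K^{1/3}(\zeta_K-\bar\zeta_K)$ is bounded in $L^2$, by (1) with $\beta=4/3$. Since $N_K$ is nondecreasing, summation by parts gives $\sum_{k=t}^{T-1}(\zeta_K-\bar\zeta_K)=O(N_K(t)^{-1/3})$. This proves (b).

For (c), run both schemes along the same history. Their propensities then differ by a fixed vector. Hence the second law of the next play is obtained from the first by reweighting with factors $\omega_z$ that are bounded away from $0$ and $\infty$ and satisfy $|\omega_z-1|\le C\sum_{a\in z}1/N_a$. The relative entropy of the first law with respect to the second is
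$$\log\mathbb E\omega-\mathbb E\log\omega\le\mathbb E(\omega-1-\log\omega)\le C\sum_ap_a/N_a^2.$$
By (1) and the chain rule, the laws of the whole sequence have finite relative entropy. This gives absolute continuity, and the two schemes can be interchanged. ■

The usual way to exclude an inefficient limit is to show that it is linearly unstable (see [8, 14]). That is not possible here. In a chain of three or more agents, $W-\frac12$ vanishes to at least third order at the uniformly mixed profile, so linearization reveals no instability.

We use the next lemma instead. It bounds the law of the process by a fixed measure. (Its deterministic relative is the preservation of volume by the replicator dynamics of asymmetric games [6]. A related reversal for walks in Dirichlet environments appears in [16].)

**Lemma 2** *Suppose the initial propensities are positive integers. Let*
$$m(N)=\frac{\prod_vN_v}{\prod_aN_a},$$
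*where $v$ ranges over the urns and $a$ over the colors. There is a constant $C$ such that $\mathbb P(N(t)=N)\le C\,m(N)$ for all $t$ and all positive integer vectors $N$.*

*Proof.* In the product $m(N)x(N)^z$, the factors belonging to the colors of $z$ and to their urns cancel. The other factors do not change when $z$ is added to $N$. Thus $m(N)x(N)^z=m(N')x(N')^z$ for $N'=N+z$. It follows that
$$m(N)W(N)P(N,N')=m(N')W(N')Q(N',N),$$
where
$$Q(N',N'-z)=\frac{\pi_zx(N')^z}{W(N')}.$$
The kernel $Q$ is substochastic on positive integer vectors. It draws a successful play and removes its balls. Multiplying along a trajectory and summing over trajectories from $N^0=N(t_0)$ to $N$ gives
$$\mathbb P(N(t)=N)=\frac{m(N)W(N)}{m(N^0)W(N^0)}\,Q^{t-t_0}(N,N^0)\le\frac{m(N)}{m(N^0)W(N^0)}.\qquad\blacksquare$$

We shall use the notation
$$\lambda=2W-1,\qquad h_t=\frac1{t(1+\lambda_t)}\ge\frac1{2t},\qquad\sigma_t=\sum_{k<t}h_k.$$
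We write $b_t\asymp b_t'$ if the ratio is bounded away from $0$ and $\infty$. A sequence is *negligible* if it is $O(t^{-\delta})$ for some $\delta>0$. The symbol $\varepsilon_t$ denotes a negligible sequence that may change from line to line. In statements about sample paths, constants and exponents $\delta$ may be random. If $\sigma_t=O(\log t)$, then summing over dyadic blocks shows that $\sum_{k\ge t}h_k|\varepsilon_k|$ is negligible.

## 4 Learning the Best Route

Let $\rho^*(e)$ be the largest fidelity of a route through the link $e$. Let $\rho'$ be the largest of the numbers $\rho^*(e)$ that is smaller than $\rho^*$, and put $\rho'=0$ if there is none.

**Theorem 1** *Consider the basic model in the visiting game, on any finite acyclic network, with any fidelities in $(0,1]$ and any positive initial propensities. Almost surely the following hold.*

*(i) There are informative readings $f_e$, one for each link, which compose to the identity along every route. After $n$ rounds, the propensities of $(e,f_e)$, of each constant reading on $e$, and of the other informative reading on $e$ have the respective exact orders*
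$$n^{\frac{1+\rho^*(e)}{1+\rho^*}},\qquad n^{\frac1{1+\rho^*}},\qquad n^{\frac{1-\rho^*(e)}{1+\rho^*}}.$$

*(ii) The conditional probability $w_n$ of a right act in round $n$ converges to the efficient value, and*
$$\frac{1+\rho^*}2-w_n\asymp n^{-\frac{\rho^*-\rho'}{1+\rho^*}}.$$

By (i), the whole network acquires one consistent code. This includes agents who are on the route in a vanishing fraction of the rounds. They, too, learn their best links toward Nature.

The proof enlarges, one vertex at a time, the set of agents whose behavior is known to settle. Lemma 2 shows that the remaining agents cannot stay uninformative. A variance inequality then shows that one of them settles.

*Proof.* **Step 1: Growth rates.** Until the end of the proof, let the initial propensity of an arc be the number of plays containing it, and let $t_0$ be the number of plays. Then $N(t)$ is a positive integer flow of size $t$ from $s$ to $o$. Put $N_o=t$. A play drawn with probabilities $x^z$ uses the arc $a$ with probability $N_a/t$ and passes through $i$ with probability $N_i/t$. Its expected value is $\lambda$.

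Given that the play passes through $i$, let $A_i$ be the expected value of its part from $s$ to $i$, and $B_i$ that of its part from $i$ to $o$. Then $A_s=B_o=1$, $A_o=B_s=\lambda$, and
$$A_j=\sum_{a:\,i\to j}\frac{N_a}{N_j}A_iy_a,\qquad B_i=\sum_{a:\,i\to j}x_ay_aB_j.\tag{2}$$
The first sum is over the arcs entering $j\ne s$, the second over the arcs leaving $i\ne o$.

For an arc $a$ from $i$ to $j$ put $r_a=A_iy_aB_j$, and put $r_i=A_iB_i$. Since $r_a$ is the expected value of a play that contains $a$,
$$p_a=hN_a(1+r_a),\qquad p_i=hN_i(1+r_i).\tag{3}$$
Write $e+$ and $e-$ for the two informative arcs over $e$. As $r_{e+}=-r_{e-}$, Lemma 1(a) gives
$$N_a\asymp \exp(\sigma_t)\ \text{ for constant readings},\qquad N_{e+}N_{e-}\asymp \exp(2\sigma_t).\tag{4}$$
Because $N_a\le t$, we have $\sigma_t=O(\log t)$. Because $h_t\ge1/(2t)$, every constant reading has propensity at least $c\sqrt t$. So the error in Lemma 1(b) will always be negligible.

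Call a vertex $i$ *settled* if $A_i-A_i^*$ and $B_i-B_i^*$ are negligible, where $A_i^*\neq0$ is the value of some path from $s$ to $i$ and $B_i^*\ne0$ is the value of some path from $i$ to $o$. We show that almost surely all vertices are settled.

**Step 2: Excursions.** We treat two situations together. Each involves a set $H$ of vertices and a set $\mathcal L$ of links.

(I) $H=\{s,o\}$, $\mathcal L$ is the set of all links, and $A_s^*=B_o^*=1$.

(II) $H$ is a proper subset of the vertices and contains $s$ and $o$. All its members are settled, and $\lambda_\infty=B_s^*>0$. The set $\mathcal L$ consists of the links with an end outside $H$.

There are finitely many possibilities for $H$ and for the limits $A_i^*,B_i^*$. We may therefore fix them and argue on the corresponding event.

An *excursion* is a nonempty path of arcs over $\mathcal L$ that begins and ends in $H$ and has no inner vertex in $H$. In situation (I) the excursions are the plays. Let $K$ be the set of arcs over $\mathcal L$ that begin in $H$. Give the excursion $\eta=(a_1,\dots,a_l)$ the probability
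$$q_\eta=\frac{N_{a_1}}{N_K}\,x_{a_2}\cdots x_{a_l}.$$
By conservation of flow, an excursion uses an arc $a$ over $\mathcal L$ with probability $q(a)=N_a/N_K$. It passes through $u\notin H$ with probability $q(u)=N_u/N_K$.

If $\eta$ runs from $i$ to $j$, let
$$X_\eta=A_iY_\eta B_j,\qquad X_\eta^*=A_i^*Y_\eta B_j^*.$$
Put $\tilde\kappa=\mathbb E_qX$ and $\kappa=\mathbb E_qX^*$. The differences $X_\eta-X^*_\eta$ and $\tilde\kappa-\kappa$ are negligible. By (2) and the Markov property, $\mathbb E_q[X\mid a\in\eta]=r_a$.

Let $\mathcal D=\sum_ar_aN_a\,\partial/\partial N_a$. If $\Phi$ is homogeneous of degree zero, then (3) shows that its drift in Lemma 1(b) is $h\mathcal D\Phi$. We have $\mathcal D\log N_a=r_a$, $\mathcal D\log N_u=r_u$ and $\mathcal D\log N_K=\tilde\kappa$. Hence $\mathcal Dq_\eta=q_\eta\ell_\eta$, where
$$\ell_\eta=(r_{a_1}-\tilde\kappa)+\sum_{k=2}^l(r_{a_k}-r_{u_k})$$
and $u_k$ is the initial vertex of $a_k$. Under $q$ the terms of $\ell$ are martingale differences.

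Let $\gamma_0$ be the variance of $r_{a_1}$. Let $\gamma_u\le1$ be the variance of $y_aB_j$ when the arc $a:u\to j$ is drawn from the urn of $u$. Define $g\ge0$ by
$$g^2=\mathbb E_q\ell^2=\gamma_0+\sum_{u\notin H}q(u)A_u^2\gamma_u.\tag{5}$$
Conditioning on each arc in turn gives
$$\mathbb E_q[X\ell]=\sum_{a\in K}q(a)r_a(r_a-\tilde\kappa)+\sum_{u\notin H}\ \sum_{a\text{ leaving }u}q(a)r_a(r_a-r_u)=g^2.$$
Thus $\mathcal D\kappa=\mathbb E_q[X^*\ell]=g^2+\varepsilon_t$. Since $\kappa$ is bounded, Lemma 1(b) implies that it has a limit and that
$$R_t:=\sum_{k\ge t}h_kg_k^2=\kappa_\infty-\kappa_t+\varepsilon_t.\tag{6}$$
In particular, $\liminf g_t=0$.

**Step 3: Almost surely $\kappa_\infty>0$.** Suppose that $\kappa_\infty\le0$. By (6), $\tilde\kappa_t\le\varepsilon_t$. Since $p_K/N_K=h(1+\tilde\kappa)$, Lemma 1(a) gives $N_K=O(\exp\sigma_t)$. Every arc over $\mathcal L$ satisfies $N_a\le N_K$, so (4) yields $N_a\asymp\exp\sigma_t$ for all these arcs. If $\kappa_\infty$ were negative, Lemma 1(a) would give $N_K=o(\exp\sigma_t)$. Therefore $\kappa_t\to0$.

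In situation (I) we have $N_K=t$, so all propensities have order $t$. In situation (II), $\lambda-\lambda_\infty$ is negligible, so $\exp\sigma_t\asymp t^{1/(1+\lambda_\infty)}$. An arc $a:i\to j$ that is not over $\mathcal L$ has two settled ends, and (3) and Lemma 1(a) give
$$N_a\asymp t^{(1+A_i^*y_aB_j^*)/(1+\lambda_\infty)}.\tag{7}$$
In both situations, then, there is an integer $M$ such that
$$M^{-1}t^{\alpha_a}\le N_a(t)\le Mt^{\alpha_a}\quad\text{for all arcs }a\tag{8}$$
at all times. The exponents $\alpha_a\ge0$ are determined by the data we have fixed, and they have a common value $\alpha>0$ over $\mathcal L$. It suffices to show, for each fixed $M$, that the event that (8) always holds and $\kappa_t\to0$ has probability zero. The constants in the rest of this step are deterministic.

For each agent choose a *pivot*, an arc leaving her with the largest exponent. We can avoid informative arcs over $\mathcal L$, since the constant readings on the same link have the same exponent. Under (8) each urn total is comparable to the propensity of its pivot. Hence
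$$m(N)\le C/\Pi_t,\qquad\text{where }\Pi_t=\prod_{a\text{ not a pivot}}t^{\alpha_a}.\tag{9}$$

Fix the links $e_1,\dots,e_l$ of one excursion, running from $i$ to $j$. Divide the integer flows of size $t$ satisfying (8) into classes. A class prescribes the $l$ sums $N_{e_k+}+N_{e_k-}$ and the propensities of all other arcs that are not pivots. There are at most $C\Pi_tt^{-l\alpha}$ classes. Starting from $N_s=t$ and proceeding in topological order, we see that the class determines the pivots, the urn totals and $N_K$. A flow within a class is determined by the numbers
$$D_k=t^{-\alpha}(N_{e_k+}-N_{e_k-}),\qquad k=1,\dots,l,$$
which lie on a grid of mesh $t^{-\alpha}$ in $[-M,M]$.

Within a class, $\kappa$ is affine in each $D_k$. The coefficient of $D_1\cdots D_l$ is
$$\frac{A_i^*B_j^*\,\rho_{e_1}\cdots\rho_{e_l}\;t^{l\alpha}}{N_K\prod_uN_u},$$
where $u$ ranges over the $l-1$ inner vertices of the chosen excursion. By (8), its absolute value is at least some $c>0$.

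Put $F_0=\kappa$ and $F_k=\partial F_{k-1}/\partial D_k$, so that $|F_l|\ge c$. Let $\theta>0$. If $|\kappa|\le c\theta^l$, then $|F_{k-1}|\le\theta|F_k|$ for some $k$, and for the largest such $k$ we have $F_k\ne0$. As $F_{k-1}$ is affine in $D_k$ with slope $F_k$, this confines $D_k$ to an interval of length $2\theta$ determined by the other coordinates. So each class contains at most $C(\theta+t^{-\alpha})t^{l\alpha}$ flows with $|\kappa|\le c\theta^l$. By Lemma 2 and (9),
$$\mathbb P\big(\text{(8) holds at time }t\text{ and }|\kappa_t|\le c\theta^l\big)\le C(\theta+t^{-\alpha}).$$
Let $t\to\infty$, apply Fatou's lemma, and let $\theta\to0$. This completes the step.

**Step 4: Another vertex settles.** We now know that $\kappa_\infty>0$. Revealing an excursion arc by arc gives
$$\operatorname{Var}_qX\le\gamma_0+\sum_{u\notin H}q(u)\gamma_u,$$
because the factor accumulated before $u$ has absolute value at most one. The right side differs from (5) only by the weights $A_u^2$, which we remove as follows.

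By (3), the vector $(r_aN_a)_a=p/h-N$ is a difference of flows. So the identity $q(u)=N_u/N_K$ may be differentiated by $\mathcal D$, which gives
$$\mathbb E_q[\mathbf 1_{u\in\eta}\,\ell]=q(u)(r_u-\tilde\kappa).$$
By the Cauchy-Schwarz inequality, $q(u)(r_u-\tilde\kappa)^2\le g^2$. Also $\tilde\kappa^2\le2A_u^2+2(r_u-\tilde\kappa)^2$, since $|r_u|\le|A_u|$. Hence
$$\tilde\kappa^2q(u)\gamma_u\le2q(u)A_u^2\gamma_u+2g^2.$$
Summing over $u$ and using $\tilde\kappa_t\to\kappa_\infty>0$, we obtain for large $t$
$$\operatorname{Var}_qX^*\le Cg^2+\varepsilon_t.\tag{10}$$

The variable $X^*$ takes its values in the finite set $S$ of values of plays. If $\kappa$ lies between consecutive elements $b<b'$ of $S$, then $\mathbb E_q(X^*-b)(X^*-b')\ge0$, and so $\operatorname{Var}_qX^*\ge(\kappa-b)(b'-\kappa)$. Thus $\operatorname{Var}_qX^*\ge c\operatorname{dist}(\kappa,S)$. Since $\liminf g_t=0$, it follows that $\kappa_\infty\in S$.

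For large $t$, (6) and (10) now give $g_t^2\ge cR_t-\varepsilon_t$. Therefore
$$R_{t+1}\le R_t-\frac{g_t^2}{2t}\le\Big(1-\frac c{2t}\Big)R_t+\frac{\varepsilon_t}t.$$
Multiplying by $(t+1)^\delta$ for a sufficiently small $\delta>0$ shows that $t^\delta R_t$ is bounded. Since
$$\sum_{t\le k<2t}h_kg_k\le(R_t\sigma_{2t})^{1/2},$$
the sum $\sum_{k\ge t}h_kg_k$ is negligible. As $|\mathcal Dq_\eta|\le g$, Lemma 1(b) shows that $q$ converges to a law $q^*$ with negligible error. By (10), $X^*=\kappa_\infty$ almost surely under $q^*$.

In situation (I) we have $\kappa=\lambda$. So $s$ and $o$ are settled and $\lambda_\infty>0$.

In situation (II) every excursion has an inner vertex. Choose $u\notin H$ with $q^*(u)>0$. An excursion through $u$ splits into a part $\eta'$ from $i$ to $u$ and a part $\eta''$ from $u$ to $j$. By (2),
$$A_u=\mathbb E_q[A_iY_{\eta'}\mid u\in\eta],\qquad B_u=\mathbb E_q[Y_{\eta''}B_j\mid u\in\eta].$$
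Both converge with negligible error. The two parts are conditionally independent under $q$, hence also under $q^*$. Under $q^*$ the product of $A_i^*Y_{\eta'}$ and $Y_{\eta''}B_j^*$ is the nonzero constant $\kappa_\infty$, so each factor is a nonzero constant. These constants are values of paths from $s$ to $u$ and from $u$ to $o$. Thus $u$ is settled.

Applying (I) once and then (II) repeatedly, we find that almost surely all vertices are settled.

**Step 5: The limits are optimal.** Now (7) holds for every arc. Likewise $N_i\asymp t^{(1+A_i^*B_i^*)/(1+\lambda_\infty)}$ for every vertex. For $e=(i,j)$, let $f_e$ be the informative reading for which $d_{f_e}$ has the sign of $A_i^*B_j^*$. The flow on $(e,f_e)$ is at most $N_i$ and at most $N_j$. Comparing exponents gives
$$0<\rho_e|A_i^*||B_j^*|\le\min(A_i^*B_i^*,\,A_j^*B_j^*).$$
So $A_i^*$ and $B_i^*$ have the same sign, $|B_i^*|\ge\rho_e|B_j^*|$, and $|A_j^*|\ge\rho_e|A_i^*|$. As $|A_i^*|$ and $|B_i^*|$ are fidelities of actual paths, they are the largest fidelities from $s$ to $i$ and from $i$ to $o$. Hence $\lambda_\infty=\rho^*$ and $\rho_e|A_i^*||B_j^*|=\rho^*(e)$. The signs $d_{f_e}=\operatorname{sgn}(B_i^*B_j^*)$ multiply to $1$ along every route. Together with (7), this proves (i) with $t$ in place of $n$.

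Call an arc *optimal* if it is $(e,f_e)$ with $\rho^*(e)=\rho^*$. For such an arc $y_aB_j^*=B_i^*$, so a play made of optimal arcs has value $\rho^*$. Among the other arcs, the largest exponent in (7) is $(1+\rho')/(1+\rho^*)$. It is attained by an arc all of whose plays have value at most $\rho'$: take $(e,f_e)$ with $\rho^*(e)=\rho'$, or a constant reading if $\rho'=0$. Since an arc is used with probability $N_a/t$,
$$\rho^*-\lambda_t=\sum_zx^z(\rho^*-Y_z)\asymp t^{\frac{1+\rho'}{1+\rho^*}-1}.\tag{11}$$

Along a given sequence of successful plays, changing the initial propensities changes each $N_a$ and $x_a$ by a bounded factor. The terms of the sum in (11) are nonnegative. By Lemma 1(c), both conclusions therefore hold for all positive initial propensities. Finally, $w_n\to(1+\rho^*)/2$, so the martingale law of large numbers gives $t\asymp n$. ■

Networks with cycles are covered if agents may keep separate urns for different positions in the chain of visits. Replace agent $i$ by pairs $(i,k)$, where $k$ counts the preceding visits and is bounded by the number of agents. Discard the pairs that lie on no path from $(s,0)$ to $o$. The resulting network is acyclic and has the same $\rho^*$, so Theorem 1 applies to it.

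## 5 Move-by-Move Reinforcement Learning

In signaling games it is customary to reinforce single moves, with one urn for each signal an agent may receive [1, 9, 17]. We now let such learners choose both a recipient and a signal.

The agents of a *relay game* are arranged in tiers. The sender observes one of two equally likely states. She chooses any agent of the next tier and a signal for that agent. The recipient does the same, and so on, until an agent of the last tier chooses one of two acts. There is no noise. If the act matches the state, every move made in that round is reinforced by $1$.

Formally, there are finite sets $V_0,\dots,V_L$ with $L\ge2$. The set $V_0=\{0,1\}$ contains the states and $V_L=\{0,1\}$ the acts. For $0<k<L$, the elements of $V_k$ are the *messages* to tier $k$, each consisting of an agent and a signal. Every $v\in V_k$ with $k<L$ has an urn with colors $vw$, $w\in V_{k+1}$. Signaling chains are the case of one agent per tier.

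**Theorem 2** *In every relay game with two equally likely states and $|V_k|\ge2$ for all $k$, and for all positive initial propensities, the conditional probability of a right act converges to $1$ almost surely.*

We use Kurdyka's form of the Łojasiewicz inequality [13]. If $F$ is a $C^1$ semialgebraic function on a bounded open set, then there are $c,\delta>0$ and $\theta<1$ such that $|\nabla F|\ge c|F|^\theta$ wherever $0<|F|<\delta$. No continuous extension to the boundary is required.

*Proof.* Identify $V_L$ with $V_0$. The successful plays are then the cycles that pass once through every $V_k$, and $\pi_z=\frac12$. The probability of failure is a sum of products of choice probabilities. As at the end of the last proof, Lemma 1(c) therefore lets us choose the initial propensities. Let $N_{vw}(t_0)$ be the number of these cycles containing $vw$, and let $t_0$ be their total number. Then $\nu=N(t)/t$ is a circulation which gives mass one to every $V_k$.

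**Step 1: The possible limits.** For $v\in V_k$ and $w\in V_{k+1}$, let $G(w,v)$ be the probability that the Markov chain with transition probabilities $x$ goes from $w$ to $v$ in $L-1$ steps. Then
$$\frac{\partial\lambda}{\partial x_{vw}}=G(w,v),\qquad\frac{p_{vw}}{N_{vw}}=\frac{h\,G(w,v)}{\nu_v},$$
and, since $\nu$ is stationary for this chain,
$$\sum_{v\in V_k}G(w,v)=1,\qquad\sum_{w\in V_{k+1}}\nu_wG(w,v)=\nu_v.\tag{12}$$
It follows that $\sum_wp_{vw}/N_{vw}\ge h$. By Lemma 1(a), $\sum_w\log N_{vw}\ge\sigma_t-O(1)$. Thus $1/N_v$ is negligible and $\sigma_t=O(\log t)$.

Let $\gamma_v$ be the variance of $G(w,v)$ when $w$ is drawn from urn $v$, and put $g^2=\sum_v\gamma_v/\nu_v$. The drift of $\lambda$ in Lemma 1(b) is $hg^2$. So $\lambda$ converges, and
$$R_t:=\sum_{k\ge t}h_kg_k^2=\lambda_\infty-\lambda_t+\varepsilon_t.\tag{13}$$
Since $\sigma_t=O(\log t)$, we have $\lambda_\infty>-1$, and hence $h_t\asymp1/t$.

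As $\liminf g_t=0$, the choice probabilities have a limit point at which all $\gamma_v$ vanish. At this point, distinguishing states from acts again, let $b(v)$ be the probability that the chain started at $v$ ends in act $1$. Let $P_i(v)$ be the probability of reaching $v$ from state $i$, and put $\mu=P_1-P_0$. Then $G(w,v)=P_0(v)+b(w)\mu(v)$. Hence $b(w)=b(v)$ whenever $\mu(v)x_{vw}\ne0$.

The signed measure $\sum_{v\in V_k}\mu(v)\delta_{b(v)}$ is therefore the same for all $k$. For $k=0$ it is a difference of two unit masses. For $k=L$ it is $\lambda_\infty(\delta_1-\delta_0)$. So $\lambda_\infty\in\{0,1\}$. From now on we work on the event $\lambda_\infty=0$. There (13) gives $\lambda_t\le\varepsilon_t$.

**Step 2: The masses $\nu_v$ converge.** Regard $\lambda$ as a rational function of the independent variables $\sqrt{\nu_{vw}}\in(0,1)$. Its gradient has squared norm $4g^2$. Kurdyka's inequality gives $g^2\ge c|\lambda|^{1+\beta}$ for large $t$, with some $\beta\in(0,1)$. By (13),
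$$R_{t+1}\le R_t-\frac ctR_t^{1+\beta}+Ct^{-1-\delta}.$$
For large $C'$, the sequence $U_t=R_t+C't^{-\delta}$ therefore satisfies $U_{t+1}\le U_t-c'U_t^{1+\beta}/t$. Then $U_{t+1}^{-\beta}\ge U_t^{-\beta}+\beta c'/t$, so $R_t=O((\log t)^{-1/\beta})$. Using (13), and the Cauchy-Schwarz inequality on the blocks $2^j\le\log t<2^{j+1}$, we get
$$\sum_t\frac{|\lambda_t|+g_t}t<\infty.\tag{14}$$

The transition matrix from states to acts has trace $1+\lambda$ and stationary law $(\nu_0,\nu_1)$. Its diagonal entries are thus $\nu_i+\lambda(1-\nu_i)$, and
$$p_i-\nu_i=\frac{\lambda(1-2\nu_i)}{1+\lambda}\qquad(i\in V_0).\tag{15}$$
Moreover $p_{vw}=p_vx_{vw}+O(g)$, so $p_w-\nu_w=\sum_v(p_v-\nu_v)x_{vw}+O(g)$. By induction on the tier, $p_v-\nu_v=O(|\lambda|+g)$ for every $v$. By (14),
$$\sum_t\frac{|p_v-\nu_v|}{t}<\infty.\tag{16}$$
The increment of $\nu_v$ is $(\xi_v-\nu_v)/(t+1)$, where $\xi_v$ is the increment of $N_v$. Its martingale part has summable variances, so $\nu_v$ converges.

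**Step 3: No color dies out.** Fix $w\in V_{k+1}$. For $v\in V_k$ put
$$I_v=\log\frac1{\nu_{vw}}\in[0,\log t],\qquad J_v(t)=\sum_{j<t}\Big(\frac1j-\frac{p_{vw}(j)}{N_{vw}(j)}\Big).$$
By Lemma 1(a), $J_v-I_v$ is bounded. Note that $J_v(t+1)$ is known at time $t$. By (12), the increment of $\sum_v\nu_vJ_v$ is
$$\lambda_th_t+\sum_{v\in V_k}\frac{\xi_v-\nu_v}{t+1}J_v(t+1).$$
The first term is summable by (14). The martingale part of the second has conditional variances $O(t^{-2}\log^2t)$, so its sum converges. Using (16) to replace $J_v(t+1)$ by $I_v(t)$, we obtain
$$\sum_{v\in V_k}\nu_v(T)I_v(T)=O(1)+\sum_{t<T}\sum_{v\in V_k}\frac{p_v-\nu_v}{t+1}I_v(t).\tag{17}$$

Call $V_k$ *live* if $\nu_v$ has a positive limit for every $v\in V_k$. If $V_k$ is live, then (16), (17) and Gronwall's inequality show that all $I_v$ are bounded. So all $\nu_{vw}$ with $v\in V_k$ stay away from zero, and $V_{k+1}$ is live.

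We claim that $V_1$ is live in any case. Suppose $V_0$ is not live, say $\nu_1\to0$. Since $\lambda_t\le\varepsilon_t$, (15) gives $p_1-\nu_1\le\varepsilon_t$. Take $k=0$ in (17). The terms with $v=1$ on the right have partial sums that are bounded above, and the corresponding term on the left is nonnegative. As $\nu_0\to1$, Gronwall's inequality bounds $I_0$. Thus $\nu_w\ge\nu_{0w}$ stays away from zero for every $w\in V_1$, which proves the claim.

Going once around the tiers, we conclude that all $\nu_{vw}$ stay away from zero.

**Step 4: The event is null.** The positive circulations with mass one on each $V_k$ form a relatively open convex set $\Omega$. Its dimension $d$ is the number of colors minus the number of urns. By Step 3, on the event $\lambda_\infty=0$ the process stays in one of countably many compact sets $\Omega'\subset\Omega$. Fix such a set. If $N/t\in\Omega'$, then $m(N)\le Ct^{-d}$.

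Let $\Omega_\theta=\{\nu\in\Omega':|\lambda(\nu)|\le\theta\}$. Distinct possible values of $\nu(t)$ are at distance at least $1/t$. The number of them in $\Omega_\theta$ is therefore at most $Ct^d$ times the $d$-dimensional volume of the $1/t$-neighborhood of $\Omega_\theta$. Lemma 2 gives
$$\limsup_{t\to\infty}\mathbb P(\nu(t)\in\Omega_\theta)\le C\operatorname{vol}_d(\Omega_\theta).$$
The function $\lambda$ is rational on $\Omega$. It is not identically zero, since it is close to $1$ near the average of two disjoint cycles. Its zero set thus has volume zero, and $\operatorname{vol}_d(\Omega_\theta)\to0$ as $\theta\to0$. By Fatou's lemma, the probability that the process stays in $\Omega'$ and $\lambda_t\to0$ is zero. ■

The restriction to two states cannot simply be dropped. With three equally likely states and three signals, one sender and one receiver already reach an inefficient code with positive probability [9, Theorem 2.3].

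## 6 Fictitious Play: A Comparison and an Outlook

Consider fictitious play in the form used in [10]. Each agent observes the strategies of all the others. Her beliefs about an agent are proportional to the past counts of that agent's strategies, starting from one for each strategy. She treats the others as independent and chooses a best reply. We let her break ties uniformly at random.

**Theorem 3** *There is a visiting game with three agents in which the efficient probability of a right act is $1$, but in which, with positive probability, this fictitious play process forever chooses profiles with success probability $3/4$.*

*Proof.* The decision maker $s$ may visit $i$ or $j$, and each of these visits Nature. The link $(i,o)$ has fidelity $\frac12$, and the other three links have fidelity $1$.

In the first round everyone is indifferent. So with positive probability $s$ visits $i$ and both use the identity. Suppose they have done so in the first $n$ rounds. Then the identity is the unique best reply of $i$. Agent $j$ is still indifferent, since she assigns equal weight to the four readings with which $s$ might visit her.

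Let $S_n$ be the sum of $d_f$ over the first $n$ choices of $j$. The expected payoff of $s$ from repeating her strategy, and her best expected payoff from visiting $j$, are
$$\frac12\Big(1+\frac{n/2}{n+4}\Big)\qquad\text{and}\qquad\frac12\Big(1+\frac{|S_n|}{n+4}\Big).$$
Her other strategies yield at most $\frac12$. So she repeats her strategy if $|S_n|<n/2$.

As long as she does, $S_n$ is a centered random walk whose steps are zero with probability $\frac12$. By the strong law of large numbers, there is a $k$ for which such a walk satisfies $|S_n|<(n+k)/2$ for all $n$ with positive probability. Prefixing $k$ zero steps shows that $|S_n|<n/2$ for all $n\ge1$ with positive probability. ■

The ranking found in [10] is thus reversed in the visiting game. A fictitious player does not visit an agent who looks uninformative, and that agent then has no reason to become informative. Erev-Roth learners keep using every link, by (4). An agent who is rarely on the route has a light urn, so the few rewards she gets move her a long way.

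Our results concern one bit and shared rewards. They do not show that reinforcement learners form the circle of the original Bala-Goyal game. It remains open whether Theorem 2 extends to sparse networks with noisy links when the choice of recipient has its own urn, and whether Theorem 1 extends to more states when readings are required to be one-to-one. Lemmas 1 and 2 hold in both settings. The missing step is enough control of the propensities to carry out the counting argument.
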